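# The Exact Price of Nested Samples in an Almost Optimal PAC Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Simon (2015) turned every consistent algorithm $L$ into a PAC algorithm $L_K$ that takes a majority vote of $2K-1$ hypotheses trained on nested prefixes of the sample. He asked for lower bounds on its error and for better ways of combining the hypotheses. A lower bound matching his analysis was known for $K=2$.

We determine the error of $L_K$ on $n$ examples, up to universal constant factors, for all $K$, all $n\ge d\ge2$ and all confidence parameters $\delta\le 1/100$. The error is taken in the worst case over classes of VC-dimension $d$ and over consistent algorithms, which may use the order of the sample. At constant confidence there is a transition at $\lambda\approx\log^*(n/d)$. For $K\le\lambda$ the error is $\Theta(K^2\ell_K(n/d)\,d/n)$, where $\ell_K$ is the truncated $K$-fold logarithm. For $K\ge\lambda$ it is $\Theta((K/(K-\lambda+1))^2\,d/n)$. Hence, for $d\le\sqrt n$, Simon's choice $K=\log^*n$ misses the optimal rate by a factor of order exactly $(\log^*n)^2$, whereas $K=2\lambda$ is optimal.

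At constant confidence we also determine the least worst-case error attainable with any prefix lengths and any Boolean combination rule fixed in advance. The majority vote is best possible outside a narrow window around $\lambda$. At $K=\log^*n$ (for $d\le\sqrt n$), giving extra weight to the last hypothesis gains a factor of order $(\log^*K)^2$, and no such rule gains more.

**Keywords:** PAC-learning, estimation error, majority vote, nested samples, iterated logarithm, lower bound

## 1. Introduction

In the realizable PAC model of Valiant (1984), the best error attainable from $n$ examples for a class of VC-dimension $d$ has order $(d+\log(1/\delta))/n$. An arbitrary consistent algorithm $L$ may lose a factor $\log(n/d)$ in the first term. Simon (2015) showed that voting removes almost all of this loss. His algorithm $L_K$ cuts the sample into $2K-1$ equal blocks, runs $L$ on the first $t$ blocks for $t=1,\dots,2K-1$, and returns the majority vote. He proved that its error is

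$$
O\left(\frac{4^K\sqrt K}{n}\left(d\,\ell_K\left(\frac nd\right)+K+\log\frac1\delta\right)\right).
$$

He also proposed the algorithm $L_*$, which takes $K=\log^*n$. His paper ends by asking whether the analysis has matching lower bounds and whether the hypotheses can be combined better than by majority. The following has been learned since:

- Hanneke (2016) obtained an optimal algorithm by voting over a recursively defined family of subsamples. Larsen (2023) proved that bagging is optimal. Aden-Ali et al. (2023) proved the same for a vote of one-inclusion predictors trained on linearly many prefixes.
- Aden-Ali et al. (2024) showed that $L_2$ can have error $\Omega((d/n)\log\log(n/d))$, which matches Simon's bound for $K=2$.
- The vote of three hypotheses trained on *disjoint* blocks is optimal in expectation (Aden-Ali et al., 2024) and with high probability (Rawal and Zhivotovskiy, 2026).

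The last two results show that nesting the training sets has a price. They do not say what the price is for $K\ge3$, or whether it disappears as $K$ grows. For $L_*$, Simon's bound leaves a gap of $2^{O(\log^*n)}$, and we know of no published lower bound other than the one that holds for all algorithms.

In this paper we determine the price. Theorem 2 gives the worst-case error of $L_K$ up to universal constants, for $n\ge d\ge 2$, every $K$ and every $\delta\le1/100$. Let $\lambda$ be the number of logarithms needed to bring $n/d$ down to $2$. At constant confidence the theorem reads as follows.

| Range of $K$ | Worst-case error divided by $d/n$ |
|---|---|
| $K\le\lambda$ | $\Theta(K^2\,\ell_K(n/d))$ |
| $K=\lambda+j$ with $0\le j\le\lambda$ | $\Theta((\lambda/(j+1))^2)$ |
| $K\ge2\lambda$ | $\Theta(1)$ |

Thus the iterated logarithm is necessary for every $K$, and the factor $4^K\sqrt K$ can be reduced to $K^2$ but no further as long as $K\le\lambda$. The algorithm $L_*$ stops at the point where the iterated logarithm has become constant but the factor $K^2$ is still present. Doubling the number of voters removes that factor.

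Theorem 8 answers Simon's second question, at constant confidence, for all prefix lengths and all Boolean rules that are fixed before the sample is seen. The optimal order is attained either by $L_K$ or by a weighted vote with one heavy voter.

Our upper bound starts from Simon's idea of conditioning on the error regions of earlier hypotheses. Our lower bound starts from the example of Aden-Ali et al. (2024), in which the second hypothesis selects empty subintervals of the empty intervals selected by the first. Iterating these two ideas does not give the right dependence on $K$. We add the following:

- In the upper bound we follow the *number* of errors made at a point, which avoids a union bound over sets of voters. We sort consecutive errors by the time between them, on all dyadic scales. This keeps $K$ out of the logarithm that is iterated.
- In the lower bound we arrange the voters in a binary tree, traversed depth first. The tree produces order $K$ disjoint regions on which the vote fails, although each hypothesis consists of only $\lfloor d/2\rfloor$ intervals.

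Section 2 fixes the notation. Section 3 states the main result and proves the upper bound, and Section 4 proves the lower bound. Section 5 treats other combination rules. Section 6 discusses the scope of the results and some open questions.

## 2. Definitions, Notations and Facts

We write $\log$ and $\ln$ for the logarithms to base $2$ and $e$, and $u_+=\max\{u,0\}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal positive constants. In particular, they hide nothing that depends on $K$.

Let $\ell_0(z)=z$ and $\ell_k(z)=\max\{2,\log\ell_{k-1}(z)\}$. Let $\log^*z$ be the number of applications of $\log$ needed to reach a value at most $1$. Throughout, $n\ge d$, and $\ell_k$ abbreviates $\ell_k(n/d)$. We set

$$
\lambda=\min\{k\ge1:\ell_k=2\}=\max\{1,\log^*(n/d)-1\},
\qquad
\psi(a)=\frac{\ell_a}{(1+(a-\lambda)_+)^2}.
$$

For $1\le k\le\lambda-2$ we have $\ell_k=2^{\ell_{k+1}}\ge2\ell_{k+1}$. Therefore

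$$
\ell_j\ge2^{k-j-1}\ell_k\qquad(1\le j\le k\le\lambda). \tag{1}
$$

It follows that, for every integer $a\ge1$,

$$
\min_{1\le k\le a}\frac{\ell_k}{(a-k+1)^2}\asymp\psi(a). \tag{2}
$$

Indeed, $k_0=\min\{a,\lambda\}$ gives the value $\psi(a)$, and a larger $k$ gives a larger value. Passing from $k_0$ to $k_0-j$ multiplies the numerator by at least $2^{j-1}$ and the denominator by at most $(j+1)^2$.

Let $C$ be a class of $\{0,1\}$-valued functions on a domain $X$, let $f\in C$ be the target, and let $P$ be a distribution on $X$. A *sample* is a sequence of independent instances drawn from $P$ and labeled by $f$. The *error region* of $h$ is $E(h)=\{x:h(x)\ne f(x)\}$, and its *error* is $P(E(h))$. A *consistent function* $L$ maps each sample to a member of $C$ that agrees with it. As in Simon (2015), $L$ is a function of the sequence, so it may use the order of the examples. We make the customary measurability assumptions (Blumer et al., 1989).

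A *nested ensemble* with $N$ voters for sample size $n$ consists of integers $1\le n_1<\dots<n_N\le n$ and a rule $\varphi:\{0,1\}^N\to\{0,1\}$. Given $L$ and a sample of size $n$, let $h_t$ be the output of $L$ on the first $n_t$ examples. The ensemble returns

$$
x\mapsto\varphi(h_1(x),\dots,h_N(x)).
$$

Its *worst-case error* at $(d,\delta)$ is the least $\epsilon$ such that the returned hypothesis has error at most $\epsilon$ with probability at least $1-\delta$, for every class of VC-dimension at most $d$ and all $L$, $f$ and $P$.

The algorithm $L_K$ is the nested ensemble with $N=2K-1$, $n_t=tn/N$ and the majority rule. We denote its worst-case error by $\epsilon_K(n,d,\delta)$. Like Simon, we assume that $N$ divides $n$.

We use the general lower bound in the following form.

**Theorem 1 (Ehrenfeucht et al., 1989; Blumer et al., 1989)** *Let $C$ have VC-dimension $d\ge2$, and let $0<\delta\le1/100$. For every algorithm using $n$ examples there are $f\in C$ and $P$ such that, with probability greater than $\delta$, its error is $\gtrsim\min\{1,(d+\ln(1/\delta))/n\}$.*

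We also use two standard facts. A binomial variable with mean $\mu$ is smaller than $\mu/2$ with probability at most $e^{-\mu/8}$ (Chernoff, 1952). By the lemma of Sauer (1972), the number of traces of a class of VC-dimension at most $d$ on $\nu$ points is at most

$$
\sum_{j\le d}\binom\nu j\le\theta^{-d}(1+\theta)^\nu\qquad(0<\theta\le1). \tag{3}
$$

## 3. The Exact Error of the Majority Vote

For $1\le k\le K$, put $\rho_k=K/(K-k+1)$. Our main result is the following.

**Theorem 2** *Let $K\ge1$, let $n\ge d\ge2$ with $n$ a multiple of $2K-1$, and let $0<\delta\le1/100$. Then*

$$
\epsilon_K(n,d,\delta)\asymp\min\left\{1,\ \frac1n\min_{1\le k\le K}\left(\rho_k^2\,d\,\ell_k+\rho_k\ln\frac1\delta\right)\right\}.
$$

The formula describes how the $K$ errors needed for a wrong vote are used in the analysis. The first $k$ errors contribute one logarithm each. The remaining $K-k$ errors reduce the factor in front.

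**Corollary 3** *Under the assumptions of Theorem 2, the following hold.*

1. $\epsilon_K(n,d,1/100)\asymp K^2\psi(K)\,d/n$.
2. *If $0<\eta\le1$ and $K\ge(1+\eta)\lambda$, then*
$$\epsilon_K(n,d,\delta)\lesssim\frac{d}{\eta^2n}+\frac{\ln(1/\delta)}{\eta n}.$$
3. *If $d\le\sqrt n$ and $K=\log^*n$, then $\epsilon_K(n,d,1/100)\asymp(\log^*n)^2\,d/n$.*

**Proof** For constant $\delta$ the term $\rho_k^2d\ell_k$ dominates, and the choice $k=1$ shows that the outer minimum changes only the constant. So (2) gives the first assertion. For the second, take $k=\lambda$ and note that $\rho_\lambda\le2/\eta$. The third follows from the first because $\lambda\le\log^*n\le\lambda+2$ when $d\le\sqrt n$. ∎

The rest of this section proves the upper bound in Theorem 2. Fix $f$, $P$ and a class $C$ of VC-dimension at most $d$. We begin with the usual double-sample argument (see Blumer et al., 1989), applied to unions of error regions inside a fixed set.

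**Lemma 4** *Let $R\subseteq X$ be fixed, let $r\ge1$ be an integer, and draw a sample of size $m$. Let $Y$ be the supremum of $P(R\cap(E(g_1)\cup\dots\cup E(g_r)))$ over all $g_1,\dots,g_r\in C$ that are consistent with the sample. Put*

$$
b=rd\left(4+\ln\left(r+\frac{mP(R)}d\right)\right),\qquad \xi=\frac{mY}3-b-1.
$$

*Then $\Pr[\xi>y]\le e^{-y}$ for all $y\ge0$. In particular, $\mathbb E\,e^{\xi/2}\le2$.*

**Proof** Let $u=3(b+1+y)\ge8$. If $mY>u$, then some set $A=R\cap\bigcup_jE(g_j)$ has $mP(A)>u$ and contains no sample point. By the Chernoff bound, a second sample of size $m$ has at least $u/2$ points in $A$ with probability at least $1/2$.

Now fix the $2m$ points, and swap corresponding points of the two samples independently with probability $1/2$. A given trace containing at least $u/2$ of the points ends up entirely in the second sample with probability at most $2^{-u/2}$. If $\nu$ of the $2m$ points lie in $R$, then by (3) there are at most $\theta^{-rd}(1+\theta)^{r\nu}$ traces.

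Take $\theta=1/(r+mP(R)/d)$. Since $r\theta\le1$, we have $(1+\theta)^r\le1+2r\theta$. As $\nu$ is binomial,

$$
\mathbb E\left[\theta^{-rd}(1+\theta)^{r\nu}\right]\le\theta^{-rd}e^{4mP(R)r\theta}\le e^b.
$$

Hence $\Pr[mY>u]\le2e^b2^{-u/2}\le2e^be^{-(b+1+y)}\le e^{-y}$. ∎

The next lemma is the main step. Applying Lemma 4 separately to each of the $M$ blocks would give a similar bound with $Mv$ in place of $v$. That would leave an unwanted factor $\log K$ in the final result.

**Lemma 5** *There is a universal constant $c_1$ with the following property. Let the sample consist of $M$ blocks of size $m$. Let $\Gamma_0\subseteq\dots\subseteq\Gamma_{M-1}\subseteq X$ be random sets such that $\Gamma_s$ depends only on the first $s$ blocks, and put $v=mP(\Gamma_{M-1})/(Md)$. Let $0<\delta<1$. With probability at least $1-\delta e^{-M}$,*

$$
P\left(\bigcup_{t=1}^M\big(E(g_t)\cap\Gamma_{t-1}\big)\right)\le\frac{c_1}m\left(Md\ln(2+v)+\ln\frac1\delta\right)
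$$

*holds simultaneously for all $g_1,\dots,g_M\in C$ such that $g_t$ is consistent with the first $t$ blocks.*

**Proof** Set $\Gamma_s=\emptyset$ for $s<0$. Let $T\le M$ be a power of two, let $Q=\lfloor M/T\rfloor$, and let $0\le q<Q$. Define

$$
R_{T,q}=\Gamma_{qT}\setminus\Gamma_{(q-1)T}.
$$

Let $Y_{T,q}$ and $\xi_{T,q}$ be the variables of Lemma 4 for the set $R_{T,q}$, for $r=3T$, and for the sample of size $Tm$ formed by blocks $qT+1,\dots,(q+1)T$.

We first show that the probability in the lemma is at most $\sum_{T,q}Y_{T,q}$. Let $x\in E(g_t)\cap\Gamma_{t-1}$, and let $s<t$ be the least index with $x\in\Gamma_s$. Choose the power of two $T$ with $2T\le t-s+1<4T$, and put $q=\lceil s/T\rceil$. Then

$$
(q+1)T\le t<(q+4)T
$$

and $x\in R_{T,q}$. For given $T$ and $q$, there are at most $3T$ indices $t$ in this range. The corresponding concepts are all consistent with the blocks that define $Y_{T,q}$. This proves the claim.

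Fix $T$. The set $R_{T,q}$ is determined by the first $qT$ blocks, and $\xi_{T,q}$ is determined by the first $(q+1)T$ blocks. Applying Lemma 4 conditionally, one $q$ after another, gives

$$
\mathbb E\exp\Big(\tfrac12\sum_q\xi_{T,q}\Big)\le2^Q\le e^M.
$$

By Markov's inequality, except with probability $\delta e^{-M}/(2T)$,

$$
\sum_q\xi_{T,q}\le4M+2\ln(2T)+2\ln\frac1\delta. \tag{4}
$$

These exceptional probabilities sum to at most $\delta e^{-M}$. Assume from now on that (4) holds for every $T$.

For fixed $T$ the sets $R_{T,q}$ are disjoint. So the numbers $a_q=mP(R_{T,q})/d$ sum to at most $Mv$. We have $\ln(3T+Ta_q)\le\ln(2T)+\ln(2+a_q)$. By concavity and $M/(2T)\le Q\le M/T$,

$$
\sum_q\ln(2+a_q)\le Q\ln\left(2+\frac{Mv}Q\right)\le\frac MT\big(\ln(2T)+\ln(2+v)\big).
$$

Together with (4) and the definition of $\xi_{T,q}$, this yields

$$
m\sum_qY_{T,q}\le\frac3T\left(5M+2\ln(2T)+2\ln\frac1\delta\right)+\frac{9Md}T\big(4+2\ln(2T)+\ln(2+v)\big).
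$$

The sums of $1/T$ and of $\ln(2T)/T$ over the powers of two converge, and the lemma follows. ∎

We now bound the measure of the set on which a prescribed number of voters err.

**Theorem 6** *Let the sample consist of $N$ blocks of size $m$, and let $n\ge\max\{Nm,d\}$. Let $h_t\in C$ depend only on the first $t$ blocks and be consistent with them. Let $G^a$ be the set of points on which at least $a$ of $h_1,\dots,h_N$ err. Fix $1\le k\le a\le N$ and $0<\delta<1$, and put $\mu=N/(a-k+1)$. With probability at least $1-\delta$,*

$$
P(G^a)\lesssim\frac1{Nm}\left(\mu^2d\,\ell_k+\mu\ln\frac1\delta\right).
$$

**Proof** Let $G^b_s$ be the set on which at least $b$ of $h_1,\dots,h_s$ err. Thus $G^0_s=X$ and $G^b=G^b_N$. Put

$$
v(b,w)=\frac{w^2m\,P(G^b)}{Nd}.
$$

A *step of width* $w$ passes from $b$ to $b'$, where $b'=b+1$ if $w=1$, and $b'=b+3w$ if $2\le w\le N$. In the second case we assume $b\ge1$. We claim that, except with probability $\delta e^{-\lfloor N/w\rfloor}$,

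$$
v(b',w)\le2c_1\left(\ln(2+v(b,w))+\frac{w\ln(1/\delta)}{Nd}\right). \tag{5}
$$

For $w=1$ we have $G^{b+1}=\bigcup_t(E(h_t)\cap G^b_{t-1})$. So (5) follows from Lemma 5 with $\Gamma_s=G^b_s$.

For $w\ge2$, combine the blocks into $M=\lfloor N/w\rfloor$ large blocks of size $wm$, and put $\Gamma_s=G^b_{sw}$. For each $\tau=1,\dots,M$, choose $t_\tau$ independently and uniformly from $\{\tau w,\dots,(\tau+1)w-1\}$. Put $g_\tau=h_{t_\tau}$, or $g_\tau=f$ if $t_\tau>N$. Then $g_\tau$ is consistent with the first $\tau$ large blocks.

Let $x\in G^{b+3w}$. Let $t_0$ be the index of the $b$-th error on $x$, and put $s=\lceil t_0/w\rceil$, so that $x\in\Gamma_s$. Fewer than $2w$ indices lie strictly between $t_0$ and $(s+1)w$. Hence at least $w$ errors on $x$ have an index $t\ge(s+1)w$. The probability that one of these indices is chosen is at least $1-e^{-1}\ge1/2$. If it is chosen as $t_\tau$, then $x\in E(g_\tau)\cap\Gamma_{\tau-1}$.

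By averaging, some choice of the $t_\tau$ satisfies

$$
P(G^{b+3w})\le2P\Big(\bigcup_\tau\big(E(g_\tau)\cap\Gamma_{\tau-1}\big)\Big).
$$

Lemma 5 holds simultaneously for all choices. Since $M\ln(2+A/M)$ increases with $M$ for $A\ge0$, we may replace $M$ by $N/w$ in its bound. This gives (5).

Start from $b=0$ and take $k$ steps of width $1$. Then take one step of each width $2,4,\dots,W$, where $W\ge1$ is the largest power of two with $6(W-1)\le a-k$. The final value of $b$ is at most $a$, and

$$
(a-k+1)/12\le W\le N.
$$

The integers $\lfloor N/w\rfloor$ for $w=2,4,\dots,W$ are positive and distinct. So the total failure probability is at most $\delta(ke^{-N}+1/(e-1))\le\delta$.

Let $v_0=v(0,1)\le\ell_0$, and let $v_j$ be the left side of (5) in the $j$-th step. Put $\gamma=W\ln(1/\delta)/(Nd)$. Doubling $w$ multiplies $v(b,w)$ by $4$, so

$$
v_{j+1}\le2c_1\big(\ln(2+4v_j)+\gamma\big).
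$$

Choose a universal $c_2\ge1$ with $c_2\ge4c_1$ and $c_2\ge2c_1(1+\ln(6c_2))$. Then $v_j\le c_2(\ell_j+\gamma)$ by induction, because

$$
\ln\big(2+4c_2(\ell_j+\gamma)\big)\le\ln\big(6c_2\ell_j(1+\gamma)\big)\le\ln(6c_2)+\ell_{j+1}+\gamma.
$$

We have taken at least $k$ steps, and $\ell_j\le\ell_k$ for $j\ge k$. Therefore

$$
P(G^a)\le c_2(\ell_k+\gamma)\frac{Nd}{W^2m}
=\frac{c_2}{Nm}\left(\frac{N^2}{W^2}\,d\,\ell_k+\frac NW\ln\frac1\delta\right).
$$

Since $N/W\le12\mu$, the proof is complete. ∎

The error region of $L_K$ is $G^K$ with $N=2K-1$, and in this case $\mu\le2\rho_k$. Theorem 6, applied with the best $k$, gives the upper bound in Theorem 2.

## 4. Outvoting the Target along a Binary Tree

The following construction works for arbitrary prefix lengths, which we will need in Section 5.

**Theorem 7** *Let $n\ge d\ge2$ and $1\le n_1<\dots<n_N\le n$. Let $1\le k\le a\le N$, and put $w=a-k+1$. Let $B\le k$ be a power of two such that $B=1$ or $k+2Bw\le N+1$. Suppose that $\ell_k\ge32$ and $0<y\le\ell_k/512$.*

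*Let $C$ be the class of unions of at most $\lfloor d/2\rfloor$ intervals, let $f\equiv0$, and let $P$ be uniform on $[0,1]$. There is a consistent function $L$ for which the set $G^a$, on which at least $a$ of $h_1,\dots,h_N$ err, satisfies*

$$
P(G^a)\ge\frac{B^2yd}{6n}
$$

*with probability at least*

- *(a) $3/4$, if $w=1$ or $y\le2^{-12}$;*
- *(b) $\frac34e^{-Byd}$, in every case.*

*On samples labeled by $f$ whose size is not among $n_1,\dots,n_N$, the function $L$ returns $f$.*

**Proof** Put $r=\lfloor d/2\rfloor$. The class $C$ has VC-dimension $2r\le d$. We call $nP(I)$ the *length* of an interval $I$. Divide $[0,1/2)$ into $r$ equal half-open intervals, which we call *copies*. Each copy has length at least $n/d$. We carry out the same construction in every copy and leave $[1/2,1]$ unused.

*The tree.* Write $B=2^H$, so that $H\le k-1$. Take a rooted tree whose leaves have height $0$ and whose root has height $k-1$. Nodes of heights $1,\dots,H$ have two children, and higher nodes have one. There are $B$ leaves.

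Traverse the tree in preorder. Give each inner node the next unused index from $1,2,\dots$, and give each leaf the next $w$ indices. This uses $a$ indices if $B=1$, and $k-H-2+B(w+1)$ indices otherwise. In both cases it uses at most $N$. Let $t(\nu)$ be the first index of node $\nu$.

*The intervals.* Put $z_i=\ell_{k-i}$ for $0\le i\le k$. Then $z_{i+1}=2^{z_i}$, $z_k=n/d$ and $z_i\ge32\cdot2^i$. Define

$$
y_0=y,\qquad y_i=z_i/2^{2i+9}\quad(1\le i\le k).
$$

In each copy, a node $\nu$ of height $i$ selects an interval $I_\nu$ as follows. Its *share* is the left half of its parent's interval, or the right half if it is a second child. The share of the root is the left half of the copy. Cut the share into consecutive half-open cells of length $By_i$, discarding any remainder. Let $I_\nu$ be the first cell that contains none of the first $n_{t(\nu)}$ sample points. If there is no such cell, or if the parent's interval is empty, put $I_\nu=\emptyset$.

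If the index $t$ belongs to $\nu$, let $h_t$ be the union over the copies of those intervals $I_\nu$ that contain none of the first $n_t$ sample points. For an unused index put $h_t=f$. The hypothesis $h_t$ lies in $C$, depends only on the first $n_t$ examples, and is consistent with them. This defines $L$ on all-zero samples of size $n_t$. On other all-zero samples let $L$ return $f$, and on the remaining samples let it return any consistent concept.

A leaf interval *survives* if it is nonempty and contains none of the first $n_{t(\nu)+w-1}$ sample points. A surviving interval lies in the error regions of the $k-1$ ancestors of the leaf and of the $w$ voters of the leaf. Hence it lies in $G^a$. Distinct leaf intervals are disjoint. If at least half of the $rB$ leaf intervals survive, then

$$
P(G^a)\ge\frac{rB}2\cdot\frac{By}n\ge\frac{B^2yd}{6n}.
$$

It remains to bound the probability of this event.

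*Most leaves have no slow ancestor.* For an inner node $\nu$, let $t'(\nu)$ be the last index in its subtree. Call a node $\nu$ of height $j\ge1$ *slow* if

$$
n_{t'(\nu)}-n_{t(\nu)}>4^{j+2}n/B.
$$

No node of height $j>H$ is slow. For $j\le H$ there are $B/2^j$ nodes of height $j$, and their subtrees have disjoint index ranges. So at most a fraction $2^{-j-4}$ of them are slow. Consequently, at most $1/16$ of the leaves have a slow ancestor.

*Selection rarely fails.* Consider a node of height $i$ that is the root or whose parent is not slow. Condition on the examples seen by the parent, and suppose that the parent's interval is nonempty. The share then contains no sample point so far. Its length is at least $By_{i+1}/2$; for the root this holds because $n/d\ge By_k$. Since $y_{i+1}/y_i\ge2^{z_i}/(4z_i)$, the share contains at least $2^{z_i}/(16z_i)$ cells.

At most $4^{i+3}n/B$ new points arrive before the node makes its selection. Using $1-p\ge e^{-2p}$ for $p\le1/2$, we see that each cell remains free with probability at least

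$$
\exp(-2\cdot4^{i+3}y_i)\ge e^{-z_i/4}\ge2^{-z_i/2}.
$$

Let $U$ be the number of free cells. The events that two given cells are free are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$. Chebyshev's inequality gives

$$
\Pr[U=0]\le\frac1{\mathbb EU}\le16z_i2^{-z_i/2}\le2^{-i-7}.
$$

Summing over $i$, a leaf with no slow ancestor has a nonempty interval in a given copy with probability at least $63/64$.

*Proof of (a).* If $w=1$, every nonempty leaf interval survives. Suppose instead that $y\le2^{-12}$. For a leaf with no slow ancestor, at most $64n/B$ points arrive between its first and last index. They hit its interval with probability at most $64y\le1/64$. In either case the expected fraction of leaf intervals that do not survive is at most

$$
\frac1{16}+\frac1{64}+\frac1{64}<\frac18.
$$

Markov's inequality gives (a).

*Proof of (b).* Let $F$ be the event that at least half of the leaf intervals are nonempty. The same calculation gives $\Pr[F]\ge3/4$.

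If $n_{t(\nu)}<j\le n_{t(\nu)+w-1}$ for a leaf $\nu$, let $A_j$ be the union of the intervals $I_\nu$ over the copies. For all other positions $j$ put $A_j=\emptyset$. Then $A_j$ is determined by the points before position $j$, and $P(A_j)\le rBy/n$.

Replace the $j$-th sample point by a star whenever it lies in $A_j\cup[1/2,1]$. The resulting sequence determines all the intervals $I_\nu$, by induction along the preorder. Indeed, a point in $[1/2,1]$ lies in no share. A point in $A_j$ arrives too late for the leaf and for all earlier nodes, and it lies outside the share of every later node.

Condition on the starred sequence. This determines $F$ and all the sets $A_j$. The starred points are then independent, and the one in position $j$ is uniform on $A_j\cup[1/2,1]$. They all lie in $[1/2,1]$ with probability at least

$$
\prod_{j=1}^n\frac1{1+2P(A_j)}\ge e^{-2rBy}\ge e^{-Byd}.
$$

In that case every nonempty leaf interval survives. This proves (b). ∎

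We will apply the theorem mainly with $N=2K-1$, $K\le a\le N$ and $k\le\min\{a,3K/2\}$. In this case we choose $B$ as the largest power of two not exceeding $\max\{1,K/(4w)\}$. Then

$$
\frac K{8w}\le B\le\max\left\{1,\frac Kw\right\}\le k,
$$

where the last inequality follows from $k(a-k+1)\ge a\ge K$. If $B>1$, then also $k+2Bw\le2K=N+1$. So this choice of $B$ is admissible.

In particular, let $\kappa$ be the largest $k\in\{1,\dots,a\}$ with $\ell_k\ge32$. Suppose that $\kappa$ exists and that $\kappa\le3K/2$. Then, for a suitable $L$, with probability at least $3/4$,

$$
P(G^a)\gtrsim\left(\frac K{a-\kappa+1}\right)^2\frac{d\,\ell_\kappa}n. \tag{6}
$$

To see this, apply part (a) with $k=\kappa$. If $\kappa=a$, then $w=1$ and we take $y=\ell_\kappa/512$. If $\kappa<a$, then $\ell_\kappa<2^{32}$ and we take $y=2^{-12}$.

**Proof of the lower bound in Theorem 2** Take $a=K$, so that $G^a$ is the error region of $L_K$. Put

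$$
\alpha_k=\rho_k^2d\,\ell_k,\qquad\beta_k=\rho_k\ln(1/\delta),\qquad\Delta=\min_k(\alpha_k+\beta_k).
$$

If $\ell_1<32$ or $\alpha_1<\beta_1$, then $\Delta\lesssim d+\ln(1/\delta)$, and Theorem 1 applies. So assume that $\kappa$ exists and that $\beta_1\le\alpha_1$.

If $\beta_\kappa\le\alpha_\kappa$, then $\Delta\le2\alpha_\kappa$, and (6) gives the result.

Otherwise there is $k<\kappa$ with $\beta_k\le\alpha_k$ and $\alpha_{k+1}<\beta_{k+1}$. Since $\rho_{k+1}\le2\rho_k$, we have $\Delta\le2\beta_{k+1}\le4\beta_k$. Apply Theorem 7(b) with this $k$, with the above choice of $B$, and with

$$
y=\frac{\ln(1/\delta)}{512\,\rho_kd}.
$$

The inequality $\beta_k\le\alpha_k$ says exactly that $y\le\ell_k/512$. Moreover, $\rho_k/8\le B\le\rho_k$. Hence the error is $\gtrsim\beta_k/n\gtrsim\Delta/n$ with probability at least $\frac34\delta^{1/512}>\delta$. ∎

## 5. Improving on the Majority by One Heavy Voter

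We now allow arbitrary prefix lengths and an arbitrary Boolean rule. Let $\epsilon^{\rm opt}_K(n,d)$ be the least worst-case error at $(d,1/100)$ among all nested ensembles with $N=2K-1$ voters for sample size $n$.

**Theorem 8** *Let $K\ge1$ and $n\ge d\ge2$, with $n$ a multiple of $2N$. Then*

$$
\epsilon^{\rm opt}_K(n,d)\asymp\frac dn\min_{0\le i<K}\big(\ell_{K-i}+K^2\psi(K+i)\big).
$$

*This order is attained either by $L_K$ or by a weighted majority vote in which all voters except the last have weight $1$.*

**Proof** Let $\Lambda$ denote the minimum over $i$.

*Lower bound.* Fix a nested ensemble with rule $\varphi$. For $J\subseteq\{1,\dots,N\}$, let $\mathbf 1_J$ be its indicator vector and $J^c$ its complement. Call $J$ *winning* if $\varphi(\mathbf 1_J)=1$ or $\varphi(\mathbf 1_{J^c})=0$. This means that, for at least one of the two target labels, the ensemble errs when exactly the voters in $J$ err.

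For every $J$, at least one of $J$ and $J^c$ is winning. So the least size of a winning set is $K-i$ for some $0\le i\le K$. If the empty set is winning, the ensemble has error $1$ on a class consisting of one constant function. This suffices, since $\Lambda\lesssim\ell_1\lesssim n/d$ by (2). We may therefore assume $i<K$.

We first show that the worst-case error is $\gtrsim\ell_{K-i}\,d/n$. If $\ell_{K-i}<32$, this follows from Theorem 1. Otherwise let $J$ be a winning set of size $K-i$. Apply Theorem 7(a) to the prefix lengths $(n_t)_{t\in J}$, with $k=a=K-i$, $B=1$ and $y=\ell_{K-i}/512$. With probability at least $3/4$, exactly the voters in $J$ err on a set of measure $\gtrsim\ell_{K-i}\,d/n$. Exchanging the labels $0$ and $1$ in the construction if necessary, the ensemble errs on this set.

Next we show that the worst-case error is $\gtrsim K^2\psi(a)\,d/n$, where $a=K+i$. If $|J|\ge a$, then $|J^c|<K-i$. So $J^c$ is not winning, and $\varphi(\mathbf 1_J)=1$. Thus, for $f\equiv0$, the ensemble errs on all of $G^a$. Define $\kappa$ as before (6). There are three cases.

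- If $\kappa$ does not exist, then $\ell_1<32$ and $\lambda\le4$. So $K^2\psi(a)\lesssim1$, and Theorem 1 suffices.
- If $\kappa\le3K/2$, the claim follows from (6) and (2).
- If $\kappa>3K/2$, then (1) gives $\ell_{K-i}\ge\ell_K\ge2^{K/2-1}\ell_\kappa\gtrsim K^2\psi(a)$. So the first bound suffices.

Together the two bounds show that the worst-case error is $\gtrsim\Lambda d/n$.

*Upper bound.* For $K=1$ use $L_1$. Let $K\ge2$, and let $i$ attain the minimum $\Lambda$. Put $m=n/(2N)$. For $t<N$, train $h_t$ on the first $tm$ examples and give it weight $1$. Train $h_N$ on the whole sample and give it weight $2i+1$. The weighted majority errs exactly when the wrong voters have total weight at least $K+i$.

For the analysis, define $G^b$ using $h_1,\dots,h_{N-1}$ and one auxiliary voter trained on the first $Nm=n/2$ examples. The error region of the weighted vote is contained in

$$
G^{K+i}\cup\big(E(h_N)\cap G^{K-i-1}\big).
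$$

By Theorem 6 and (2), each of the bounds

$$
P(G^{K+i})\lesssim K^2\psi(K+i)\frac dn,\qquad P(G^{K-i-1})\lesssim K^2\ell_{K-i-1}\frac dn
$$

holds except with probability $1/300$. The second is trivial when $K-i-1=0$.

The set $G^{K-i-1}$ depends only on the first half of the sample, and $h_N$ is consistent with the second half. So Lemma 4 with $r=1$ gives, except with a further probability $1/300$,

$$
P\big(E(h_N)\cap G^{K-i-1}\big)\lesssim\frac dn\ln\big(2+K^2\ell_{K-i-1}\big)\lesssim\frac dn(\ell_{K-i}+\ln K).
$$

Thus the weighted vote has worst-case error $\lesssim(\Lambda+\ln K)d/n$. This proves the upper bound if $\Lambda\ge\ln K$ or if $K$ is below a suitable universal constant.

In the remaining case $K$ is large and $\Lambda<\ln K$. Put $u=K+i-\lambda$. From $\ell_{K-i}<\ln K$ and (1) we obtain $K-i-\lambda\ge-\log\ln K$. From $K^2\psi(K+i)<\ln K$ we obtain $1+u_+>K/\sqrt{\ln K}$, and hence $u\ge2\log\ln K$. Therefore

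$$
2(K-\lambda)=u+(K-i-\lambda)\ge u/2.
$$

It follows that $\psi(K)\le16\psi(K+i)$. By Corollary 3, $L_K$ itself has worst-case error $\lesssim\Lambda d/n$. ∎

**Corollary 9** *Under the assumptions of Theorem 8, the following hold.*

1. *If $\ell_K\ge K$ or $K\ge\lambda+\log^*K$, then $\epsilon^{\rm opt}_K(n,d)\asymp\epsilon_K(n,d,1/100)$.*
2. *If $d\le\sqrt n$ and $K=\log^*n$, then $\epsilon^{\rm opt}_K(n,d)\asymp(K/\log^*K)^2\,d/n$.*
3. *Along a sequence with $n/d\to\infty$, we have $\epsilon^{\rm opt}_K(n,d)=O(d/n)$ if and only if $\liminf K/\lambda>1$.*

**Proof** For $1\le j<\lambda$, the number $\ell_{\lambda-j}$ lies between the towers of twos of heights $j$ and $j+1$. Hence, for $K\ge2$,

$$
\ell_{\lambda-j}\le K\ \text{ if }j\le\log^*K-2,\qquad
\ell_{\lambda-j}\ge2^K\ \text{ if }j\ge\log^*K+1. \tag{7}
$$

For the first assertion, we show that every term of the minimum in Theorem 8 is $\gtrsim K^2\psi(K)$. This is clear for $i=0$ and for $K\le2$, so let $i\ge1$ and $K\ge3$. If $\ell_K\ge K$, then

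$$
\ell_{K-i}\ge2^{\ell_K}\gtrsim\ell_K^3\ge K^2\ell_K.
$$

Now let $K\ge\lambda+\log^*K$. If $i\le2(K-\lambda)$, then $\psi(K+i)\ge\psi(K)/9$. If $i$ is larger, then (7) gives $\ell_{K-i}\ge2^K\gtrsim K^2\psi(K)$.

In the second assertion, $\lambda\le K\le\lambda+2$, so $\psi(K+i)\asymp(1+i)^{-2}$. By (7), the term $\ell_{K-i}$ is at most $K$ for $i=(\log^*K-2)_+$, and at least $2^K$ for $i\ge\log^*K+3$. The minimum therefore has order $(K/\log^*K)^2$.

In the third assertion, sufficiency follows from Corollary 3. Conversely, suppose that the minimum is bounded. For the minimizing $i$, we then have $K-i\ge\lambda-O(1)$ by (1). In particular $K\to\infty$. Since $K^2\psi(K+i)$ is bounded, we also have $K+i-\lambda=\Omega(K)$. Adding the two relations gives $K-\lambda=\Omega(K)$. ∎

## 6. Final Remarks

The worst-case error of $L_K$ is now known up to universal constants. Nested voting reaches the optimal rate once the number of voters exceeds $2\log^*(n/d)$ by a fixed factor greater than one. No fixed Boolean rule and no choice of prefix lengths can do with fewer. By comparison, three voters suffice on disjoint blocks (Rawal and Zhivotovskiy, 2026). We have not optimized the constants, and the results concern orders of growth rather than practical sample sizes.

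**One consistent function for all sample sizes.** The function $L$ of Theorem 7 depends on the parameters of the construction. This dependence can be removed. If $y$ is rounded down to a power of two, there are only countably many constructions for each $d$. Place them on disjoint unit intervals of the real line, and let $L$ recognize the construction from the position of its first example. The lower bound in Theorem 2 then holds for one fixed consistent function for unions of $\lfloor d/2\rfloor$ intervals, with only the distribution and the target varying.

**Scope of the lower bounds.** Like the example of Aden-Ali et al. (2024), our function $L$ uses the order of its input. Simon's definition permits this. We make no claim about consistent functions that ignore the order. In Theorem 8 the rule and the prefix lengths may depend on $n$ and $d$, but not on the sample.

We leave two questions open:

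- Can a rule that is learned from the sample, for instance from a holdout set, beat the bound of Theorem 8?
- What is the analogue of Theorem 8 for small $\delta$? For the majority rule, Theorem 2 shows that the cost of confidence also depends on $K$.

## References

Ishaq Aden-Ali, Yeshwanth Cherapanamjeri, Abhishek Shetty, and Nikita Zhivotovskiy. Optimal PAC bounds without uniform convergence. In *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*, 2023. arXiv:2304.09167.

Ishaq Aden-Ali, Mikael Møller Høgsgaard, Kasper Green Larsen, and Nikita Zhivotovskiy. Majority-of-three: The simplest optimal learner? In *Proceedings of the 37th Conference on Learning Theory*, PMLR 247:22–45, 2024.

Anselm Blumer, Andrzej Ehrenfeucht, David Haussler, and Manfred K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. *Journal of the ACM*, 36(4):929–965, 1989.

Herman Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23:493–507, 1952.

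Andrzej Ehrenfeucht, David Haussler, Michael Kearns, and Leslie Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 82(3):247–261, 1989.

Steve Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 17(38):1–15, 2016.

Kasper Green Larsen. Bagging is an optimal PAC learner. In *Proceedings of the 36th Conference on Learning Theory*, PMLR 195:450–468, 2023.

Divit Rawal and Nikita Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.

Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13(1):145–147, 1972.

Hans Ulrich Simon. An almost optimal PAC algorithm. In *Proceedings of the 28th Conference on Learning Theory*, JMLR Workshop and Conference Proceedings, volume 40, 2015.

Leslie G. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.
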